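\documentclass[oribibl]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}

\def\er{Erd\H{o}s--R\'{e}nyi }

\title{A Short Analysis of a Label Propagation Algorithm on Clustered Random Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Kothapalli, Pemmaraju and Sardeshmukh states that the label
propagation algorithm \textsc{Max-LPA} recovers the clusters of a clustered \er
graph in two rounds, with high probability, if $n_ip_i^2>8np'$ and
$n_ip_i^4>1800c\log n$. Here $n_i$ and $p_i$ are the size and edge probability
of cluster $i$, and $p'$ is the edge probability between clusters. We show that
this statement is false as printed, and we give a short proof of a corrected
statement with the same hypotheses and constants. Two rounds settle all but at
most $p_i^{-1}\log(2/p_i)$ nodes of cluster $i$, a third round settles the rest,
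and the failure probability is at most $n^{-c}+\sum_i2^{-n_i/(np')}$. Neither
the third round nor the second error term can be dropped. The proof applies the
Chernoff bound to a single family of counts and never conditions on the outcome
of a round.
\end{abstract}

\section{Introduction}

A community in a network is a set of nodes that are linked more densely to one
another than to the remaining nodes. \textit{Label propagation}, introduced by
Raghavan et al.~\cite{RAK}, looks for communities by local voting. All nodes
begin with different labels, each node repeatedly adopts the label that is most
common around it, and nodes that end with the same label are reported as a
community. The process is awkward to analyze even on a random graph, because
every round reuses the edges that decided the earlier rounds.

Kothapalli, Pemmaraju and Sardeshmukh~\cite{KPS} began the theoretical study of
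a variant called \textsc{Max-LPA}. Their main result \cite[Theorem~2]{KPS} says
that it finds dense planted clusters in two rounds. Their argument follows the
algorithm step by step. It concentrates the sizes of the label classes after
round~1, conditions on these sizes, concentrates the votes in round~2, and then
uses a further estimate to show that the labels stop changing.

Our aim is a simpler proof. Once the initial labels are fixed, the number of
votes that a node receives from its neighbors for a given label in round~2 is
already a sum of independent indicators. So are its degrees inside and outside
its cluster. One pair of thresholds separates the counts that should be large
from those that should be small, and this determines the whole execution.
Computing the means also brings out two errors in the original statement. We
therefore cannot prove it as printed. We prove a corrected version and show that
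both corrections are needed.

\subsection{Preliminaries}\label{sub:pre}

Let $G=(V,E)$ be a graph on $n\ge2$ nodes. We write $N(v)$ for the set of
neighbors of $v$, and $N'(v)=N(v)\cup\{v\}$. In \textsc{Max-LPA} the nodes draw
independent uniform labels from $[0,1]$, independently of $G$. In each round
$1,2,\ldots$, all nodes $v$ simultaneously adopt the most frequent label in
$N'(v)$, with ties going to the largest label.

Only the order of the initial labels matters. We therefore \emph{name the nodes
$1,\ldots,n$ in decreasing order of initial label}, and ``label $a$'' means the
initial label of node $a$. Every vote in round~1 is a tie, so
\begin{equation}\label{eqn:first}
\text{after round 1, node $w$ holds label }\min N'(w).
\end{equation}

Logarithms are natural. As in~\cite{KPS}, $c\ge1$ is a constant and ``w.h.p.''
refers to probability at least $1-n^{-c}$. The only outside result we use is the
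Chernoff bound \cite[Chapter~1]{DP}: if $X$ is a sum of independent indicators,
not necessarily identically distributed, and $0<\epsilon<1$, then
\begin{align}
\Pr[X<(1-\epsilon)\mu]&\le e^{-\epsilon^2\mu/2}
 &&\text{for }0\le\mu\le E[X],\label{eqn:lower}\\
\Pr[X>(1+\epsilon)\mu]&\le e^{-\epsilon^2\mu/3}
 &&\text{for }\mu\ge E[X].\label{eqn:upper}
\end{align}

\subsection{Results}

All results assume the two hypotheses of \cite[Theorem~2]{KPS}, which are
recalled in Section~\ref{sub:model}. There is no further restriction on the
number of clusters, their sizes or their densities.

\begin{itemize}
\item Our main result (Theorem~\ref{theorem:main}) is that \textsc{Max-LPA}
labels all but at most $p_i^{-1}\log(2/p_i)$ nodes of cluster $i$ correctly in
two rounds, and all nodes correctly from round~3 on. If every $p_i\ge2/3$, two
rounds are enough. The failure probability is at most
$\frac12n^{-c}+\sum_i2^{-n_i/(np')}$. This is at most $n^{-c}$ if, for example,
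every $p_i\le\sqrt{2/(c\log n)}$.

\item The third round is needed (Proposition~\ref{prop:rounds}). On \emph{every}
instance in which some $p_i\le1/8$, the partition after two rounds is wrong with
probability more than $0.99$.

\item An extra error term is needed (Proposition~\ref{prop:merge}). There are
instances on which, with probability bounded away from zero, two clusters merge
forever.
\end{itemize}

\subsection{Related Work}

The model, the hypotheses and the plan of following the largest label in each
cluster come from~\cite{KPS}. So does the quantity $\beta$ below, which is
bounded there on average over the labels.

The closest later work is by Kiwi, Lichev, Mitsche and Pra\l at~\cite{KLMP}.
They study a single cluster $G(n,p)$, with random tie-breaking after round~1,
and prove consensus in five rounds for $n^{5/8+\epsilon}\le np\ll n$. At the
densities considered here, their Lemmas~B.1 and~B.2 give consensus in four
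rounds. Two ideas that we use appear, for one cluster, in their Lemma~B.1. One
is to compare the second-round votes at a node directly. The other is to set
aside $O(p^{-1}\log n)$ nodes that may retain their own labels. What we add is
the treatment of many clusters, the single estimate that covers round~2 and all
later rounds, and the two counterexamples.

Our last step uses the fact that a minority much smaller than every degree
disappears in one round. This is standard in majority dynamics; see Tran and Vu
\cite[Section~4]{TV}. For sparse graphs, Knierim et al.~\cite{KLPSS} disproved
the conjecture of~\cite{KPS} that logarithmic degrees suffice.

\section{Analysis of \textsc{Max-LPA} on Clustered \er Graphs}\label{sec:er}

We recall the model, prove one short lemma about the labels and one about the
edges, and then prove the theorem.

\subsection{Clustered \er graphs}\label{sub:model}

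Let $\Pi=(V_1,\ldots,V_k)$ be a partition of $V$ with $|V_i|=n_i$, and let
$\pi=(p_1,\ldots,p_k)$. In the random graph $G(\Pi,\pi,p')$ edges appear
independently, with probability $p_i$ inside $V_i$ and with probability $p'$
between different clusters. The hypotheses of \cite[Theorem~2]{KPS} are that,
for every $i$,
\[
\text{(i)}\quad n_ip_i^2>8np'
\qquad\text{and}\qquad
\text{(ii)}\quad n_ip_i^4>1800c\log n .
\]
We assume them throughout. They imply $p'<p_i/8$ and $n\ge n_ip_i>1000$. Put
\[
x_i=\frac{n_i}{np'},
\]
so that $x_i>8/p_i^2$ by (i). If $p'=0$, we read $x_i=\infty$ and
$\theta^{x_i}=0$ for $0<\theta<1$.

For $v\in V_i$, let $r(v)$ be the number of nodes of $V_i$ that precede $v$.
The \textit{leader} of $V_i$ is $u_i=\min V_i$, the node with the largest
initial label in $V_i$. The \textit{slow} nodes of $V_i$ are the next few:
\[
S_i=\{v\in V_i\setminus\{u_i\} : (1-p_i)^{r(v)}>p_i/2\}.
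\]
The set $S_i$ is empty if $p_i\ge2/3$. In general, $1-p_i\le e^{-p_i}$ gives
\begin{equation}\label{eqn:slow}
|S_i|\le p_i^{-1}\log(2/p_i)\le p_i^{-1}\log n .
\end{equation}

\subsection{Analysis}

The nodes $1,\ldots,u_i-1$ all lie outside $V_i$. Given the initial labels, a
node of $V_i$ is therefore adjacent to none of them with probability
\[
\beta_i=(1-p')^{u_i-1}.
\]

\begin{lemma}\label{lemma:labels}
For $0<\theta<1$ we have $\Pr[\beta_i<\theta]\le\theta^{x_i}$.
\end{lemma}
\begin{proof}
We may assume $p'>0$. Let $s$ be the least integer with $(1-p')^s<\theta$. If
$\beta_i<\theta$, then the $s$ largest labels all miss $V_i$. By Bernoulli's
inequality, this has probability at most
$(1-n_i/n)^s=(1-x_ip')^s\le(1-p')^{x_is}<\theta^{x_i}$.
\qed
\end{proof}

Let $Z(v,a)$ be the number of nodes $w\in N(v)$ that hold label $a$ after
round~1. We leave out the vote of $v$ itself, which makes the next lemma exact.

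\begin{lemma}\label{lemma:indep}
Given the initial labels, each $Z(v,a)$ is a sum of independent indicators.
\end{lemma}
\begin{proof}
By (\ref{eqn:first}), only nodes $w\ge a$ with $w\ne v$ can be counted. Whether
such a node $w$ is counted depends only on the pairs $\{w,b\}$ with $b\le a$ or
$b=v$. Two such nodes $w<w'$ could share only the pair $\{w,w'\}$. But $w$ does
not use this pair, since $w'>a$ and $w'\ne v$.
\qed
\end{proof}

\begin{theorem}\label{theorem:main}
Run \textsc{Max-LPA} on a graph $G(\Pi,\pi,p')$ satisfying (i) and (ii). With
probability at least $1-\frac12n^{-c}-\sum_i2^{-x_i}$, the following hold for
every $i$.
\begin{enumerate}
\item[(a)] After round 2, all nodes of $V_i\setminus S_i$ hold label $u_i$.
\item[(b)] After round 3 and every later round, all nodes of $V_i$ hold
label $u_i$.
\end{enumerate}
In this event \textsc{Max-LPA} converges to $\Pi$ within three rounds, and
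within two rounds if every $p_i\ge2/3$.
\end{theorem}
\begin{proof}
Fix $i$ and write $p,u,\beta,S$ for $p_i,u_i,\beta_i,S_i$. By
Lemma~\ref{lemma:labels}, $\beta\ge1/2$ except with probability $2^{-x_i}$. Fix
initial labels for which this holds, and put $M=\beta n_ip^2$. Then (i) and (ii)
give
\begin{equation}\label{eqn:M}
np'\le M/4\qquad\text{and}\qquad p^2M\ge900c\log n .
\end{equation}
Call a sum of independent indicators \textit{large} if its mean is at least
$M-1$, and \textit{small} if its mean is at most $(1-p/4)M$. For $v\in V_i$ we
classify the following counts, using (\ref{eqn:first}) and
Lemma~\ref{lemma:indep}.

\begin{enumerate}
\item \emph{$Z(v,u)$ is large.} A node of $V_i\setminus\{v\}$ is counted if it
is adjacent to $v$, adjacent or equal to $u$, and adjacent to none of
$1,\ldots,u-1$. So the mean is at least $(n_i-1)\beta p^2\ge M-1$.

\item \emph{$Z(v,a)$ is small for $a\notin V_i$.} A node inside $V_i$ needs an
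edge to $a$, and a node outside $V_i$ needs an edge to $v$. So the mean is at
most $np'\le M/4$.

\item \emph{$Z(v,a)$ is small for $a\in V_i\setminus\{u,v\}$.} A node $w>a$
needs edges to both $v$ and $a$, and no edge to $1,\ldots,u$. Allowing $1$ for
$w=a$, the mean is at most
\[
1+n_ip^2\beta(1-p)+n(p')^2\le1+(1-p)M+pM/32\le(1-p/4)M .
\]

\item \emph{$Z(v,v)$ is small if $v\notin S\cup\{u\}$.} A node $w>v$ needs an
edge to $v$, no edge to $1,\ldots,u-1$, and no edge to the $r(v)$ nodes of $V_i$
that precede $v$. So the mean is at most
$n_ip\beta(1-p)^{r(v)}+np'\le M/2+M/4$.

\item \emph{The degree $d_{\rm in}(v)=|N(v)\cap V_i|$ is large, and
$d_{\rm out}(v)=|N(v)\setminus V_i|$ is small.} The means are
$(n_i-1)p\ge M-1$ and $(n-n_i)p'\le M/4$.
\end{enumerate}

Apply (\ref{eqn:lower}) with $\mu=M-1$ and $\epsilon=p/10$, and
(\ref{eqn:upper}) with $\mu=(1-p/4)M\ge3M/4$ and $\epsilon=p/8$. A large count
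is then at least $(1-p/10)M-1$, and a small count is at most $(1-p/8)M$, each
except with probability $e^{-p^2M/256}\le n^{-3.5c}$. There are at most
$n_i(n+2)$ counts in the list. Suppose that all of them obey these bounds. By
(\ref{eqn:M}) and (\ref{eqn:slow}), every large count then exceeds every small
count by at least
\[
pM/40-1\ \ge\ 22p^{-1}\log n-1\ >\ 2|S|+1 .
\]

The rest is deterministic. If $v\in V_i\setminus S$, then $Z(v,u)>Z(v,a)+1$ for
all $a\ne u$. So $v$ adopts label $u$ in round~2 whatever its own vote is, which
proves (a). Now suppose that all of $V_i\setminus S$ holds label $u$ after some
round. In the next round, each $v\in V_i$ sees at least $d_{\rm in}(v)-|S|$
votes for $u$ and at most $d_{\rm out}(v)+|S|+1$ other votes. So it adopts $u$,
and (b) follows by induction.

Summing over the clusters, the failure probability is at most
\[
\sum_i2^{-x_i}+n(n+2)n^{-3.5c}\le\sum_i2^{-x_i}+\tfrac12n^{-c},
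\]
because $c\ge1$ and $n>1000$.
\qed
\end{proof}

\begin{corollary}\label{cor:whp}
Conclusions (a) and (b) hold w.h.p.\ if $n_i\ge4c\,np'\log n$ for every $i$.
This inequality follows from (i) whenever $p_i\le\sqrt{2/(c\log n)}$.
\end{corollary}
\begin{proof}
If every $x_i\ge4c\log n$, then
$\sum_i2^{-x_i}\le n^{1-2.7c}\le\frac12n^{-c}$. The second claim follows from
$x_i>8/p_i^2$.
\qed
\end{proof}

For example, take a bounded number of clusters of linear size, with
$p_i=n^{-\alpha}$ for a fixed $0<\alpha<1/4$, and let $p'$ be a small enough
constant times $n^{-2\alpha}$. This is the regime highlighted in the abstract
of~\cite{KPS}. For large $n$, \textsc{Max-LPA} finds $\Pi$ in three rounds
w.h.p. We show next that two rounds do not suffice there.

\section{Counterexamples to the Original Statement}\label{sec:counter}

Theorem~\ref{theorem:main} differs from \cite[Theorem~2]{KPS} in the third round
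and in the term $\sum_i2^{-x_i}$. This section shows that neither can be
removed. It is not needed for the proof above.

\subsection{The number of rounds}

The argument in~\cite{KPS} assumes that, in round~2, a node $v\in V_i$ is
adjacent to each holder of a competing label with probability at most $p_i$.
This fails for the initial label of $v$ itself, since every other holder of that
label is a neighbor of $v$.

\begin{proposition}\label{prop:rounds}
Assume (i) and (ii), and let $p_i\le1/8$. With probability at least
$1-n^{-c}-2^{1-x_i}>0.99$, the first two nodes of $V_i$ hold different labels
after round~2.
\end{proposition}
\begin{proof}
Keep the notation of the proof of Theorem~\ref{theorem:main}. Let $v$ be the
second node of $V_i$ and put $\gamma=(1-p')^{v-u-1}$. Under our naming of the
nodes, $V_i$ is a uniformly random $n_i$-subset of $\{1,\ldots,n\}$. Replacing
its first element $u$ by $v-u$ is a bijection on such subsets that exchanges
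$\beta$ and $\gamma$. So by Lemma~\ref{lemma:labels}, both are at least $1/2$
except with probability $2^{1-x_i}$. Fix such initial labels.

Each of the other $n_i-2$ nodes of $V_i$ is counted by $Z(v,v)$ with probability
$\beta\gamma p(1-p)\ge3.5\beta p^2$, and by $Z(v,u)$ with probability
$\beta p^2$. Hence
\[
E[Z(v,v)]\ge3M\qquad\text{and}\qquad E[Z(v,u)]\le1+M+n(p')^2\le2M .
\]
Apply (\ref{eqn:lower}) and (\ref{eqn:upper}) with $\epsilon=1/6$. Except with
probability $2e^{-M/54}\le\frac12n^{-c}$, we get
$Z(v,v)\ge5M/2>7M/3+1\ge Z(v,u)+1$, so $v$ does not adopt label $u$ in round~2.
By the proof of Theorem~\ref{theorem:main}, node $u$ does adopt it, except with
probability $\frac12n^{-c}$. The numerical bound follows from $n>1000$ and
$x_i>8/p^2\ge512$.
\qed
\end{proof}

\subsection{The failure probability}

The bound on $\beta$ in \cite[Lemma~4]{KPS} is an average over the initial
labels, but concentration requires a bound for the labels actually drawn. When
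$p'$ is constant, there is a constant probability that $\beta$ is too small.
Further rounds do not repair the damage.

\begin{proposition}\label{prop:merge}
Fix $0<p'<1/16$ and let $s=\lceil\log(1/p')/p'\rceil$. Take two clusters of size
$m=n/2$ with $p_1=p_2=1$, so that (i) and (ii) hold for all large even $n$. With
probability at least $2^{-s}-o(1)$, all $n$ nodes hold the same label from
round~2 on.
\end{proposition}
\begin{proof}
With probability $2^{-s}-o(1)$, the nodes $1,\ldots,s$ all lie in $V_1$. Fix
such initial labels, and note that $(1-p')^s\le p'$. By (\ref{eqn:lower}) and
(\ref{eqn:upper}), the following hold with probability $1-o(1)$. Every node has
between $0.9p'm$ and $1.1p'm$ neighbors in the other cluster, and at most
$1.1p'm$ nodes of $V_2$ have no neighbor among $1,\ldots,s$.

After round~1, label $1$ is held by all of $V_1$ and by at least $0.9p'm$ nodes
of $V_2$. Both clusters are cliques, so every node sees at least $1.8p'm$ votes
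for label~$1$. Any other label $a$ is held only in $V_2$. If $a\le s$, its
holders are neighbors of $a\in V_1$. If $a>s$, they have no neighbor among
$1,\ldots,s$. In both cases there are at most $1.1p'm$ of them. So all nodes
adopt label $1$ in round~2, and no other label remains.
\qed
\end{proof}

The proof of Theorem~\ref{theorem:main} in fact gives the right order of the
exponent in this example. It uses $\beta_i\ge1/2$ only to obtain (\ref{eqn:M}),
and (\ref{eqn:M}) holds as soon as $\beta_i$ is at least
\[
\theta_i=\max\left\{\frac{4np'}{n_ip_i^2},\
\frac{900c\log n}{n_ip_i^4}\right\}<\frac12 .
\]
By Lemma~\ref{lemma:labels}, each term $2^{-x_i}$ in the theorem may therefore
be replaced by $\theta_i^{x_i}$. In Proposition~\ref{prop:merge} this equals
$(8p')^{1/(2p')}$ for large $n$. Both this quantity and the lower bound $2^{-s}$
are $\exp(-\Theta(\log(1/p')/p'))$ as $p'\to0$.

\section{Future Work}

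We have not determined when the third round is needed if $\min_ip_i$ lies
between $1/8$ and $2/3$. For a single cluster, the means of $Z(v,v)$ and
$Z(v,u)$ suggest that the change occurs at $p=1/2$. A more substantial question
is whether the results of~\cite{KLMP} for $p$ well below $n^{-1/4}$ extend to
several clusters. In that range the gap between the mean votes for the two best
labels is smaller than their standard deviations, so a single pair of thresholds
no longer separates them.

\end{document}
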